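# Uniform bounds for conditional score-based diffusion models with exact nonlinear data in infinite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional score-based diffusion models (SDMs) sample posterior measures on function spaces, but their score blows up at small times when the data are exact. We bound this singularity for every observation that depends on the unknown through $n$ polynomial measurements of degree $k$, and for every prior with finite relative entropy $K$ with respect to a Gaussian measure. The mean squared Cameron–Martin distance between the conditional and unconditional scores is at most $c\,nk(\log(2nk)+K)/(1-e^{-t})$. The bound does not depend on the discretization, the coefficients of the measurements or the noise, and it requires no nondegeneracy. For a Gaussian prior we also find the exact leading constant. As a consequence, the standard discrete sampler needs a number of steps nearly linear in $nk$, without Lipschitz assumptions and even for noiseless data. The proofs rest on a new dimension-free inequality for Gaussian polynomials. We conclude by showing that smoothness cannot replace the algebraic hypothesis: a single measurement with bounded derivatives of all orders can make the distance infinite at all times.

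## 1 Introduction

A Bayesian inverse problem asks for the law of an unknown given indirect observations. When the unknown is a function, one wants methods whose guarantees survive refinement of the mesh [1].

SDMs [2, 3] generate samples by reversing a noising process, and they can be formulated on a Hilbert space [4]. Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [5] introduced their conditional version in this setting, so that one trained network serves all values of the data. They also found its main difficulty. In a diagonal linear Gaussian model with exact data, the expected squared norm of the conditional score diverges like $1/t$. Their general theory assumes that there is no divergence, and they verify this assumption for product measures with noisy linear observations. Citing this difficulty, Duong [6] asks whether bounds on the conditional score and on the sampler can be made uniform under mesh refinement, changes of sensors and vanishing noise.

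With Gaussian noise of size $\sigma$, a set of $n$ measurements carries $O(n\log(1/\sigma))$ nats, and this limits the effect of conditioning. An exact measurement typically carries infinitely many, and the posterior then lives on a level set of the forward map. A uniform theory must show that typical level sets are large, in every dimension and however degenerate the map is.

In this work we prove this for *polynomial forward maps*. The class includes linear measurements, intensities, cross-correlations and truncated Born series. For it, Duong's question has a positive answer. For general smooth maps we show that the corresponding bounds are false.

**Related works.** Pidstrigach et al. [4] obtain dimension-independent Wasserstein bounds for Lipschitz score approximations. Schneider et al. [7] represent the conditional score of a linear problem with Gaussian noise through an unconditional one. Baker et al. [8] express conditioning on a likelihood as a Doob transform in Hilbert space. For linear problems, Meng [9] and Aghapour et al. [10] relate differences of scores to mutual information. These works do not give bounds uniform over exact nonlinear measurements.

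Sampling bounds without Lipschitz assumptions are known in terms of the dimension [11] or a Fisher information [12], and both are infinite here. Once our score bound is available, we analyze the sampler by the martingale method of those papers and Föllmer's entropy inequality [13].

A single Gaussian polynomial obeys the dimension-free estimates of Carbery and Wright [14]. Regularity estimates for several polynomials, such as [15], depend on a lower bound for the Malliavin determinant. Yomdin's estimates for polynomial images [16] have constants that grow exponentially with the dimension. Gromov's waist theorem [17] gives one large level set for any continuous map, but most level sets can be small [18]. Likewise, one continuous functional can recover a Gaussian element with arbitrarily small average error [19], and our counterexample uses that digit-encoding idea.

We borrow a random substitution from Ghazi, Kamath and Raghavendra [20]. For the sharp constant we use a derivative estimate of Kane [21], iterated as by Kelley and Meka [22].

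**Main contributions.**

- We prove that $n$ exact polynomial measurements of degree $k$ explain at most $c\,nk\log(2nk)$ units of the variance of a Gaussian vector, in any dimension (Section 4).
- For a Gaussian prior, we show that the singularity is asymptotic to $r/t$, where $r$ is the rank of the measurements, with a uniform upper bound on the remainder (Section 4).
- For priors of finite relative entropy, we bound the score, the sampling error and the variance of the training loss, uniformly in mesh, sensors and noise (Section 5).
- For linear measurements, we obtain the optimal constant over all log-concave priors (Section 5).
- We construct a smooth scalar measurement for which the score and sampling bounds fail (Section 6).

## 2 Background

Let $H$ be a separable Hilbert space, of finite or infinite dimension. Let $C$ be an injective trace class covariance with eigenpairs $(\lambda_j,v_j)$. We use the coordinates and the Cameron–Martin norm
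$$x^{(j)}=\lambda_j^{-1/2}\langle x,v_j\rangle,\qquad \|x\|_C^2=\sum_j (x^{(j)})^2\in[0,\infty].$$
The forward process is
$$dX_t=-\tfrac12X_t\,dt+\sqrt C\,dW_t,\qquad X_0\sim\mu_0 .$$
Write $\tau=1-e^{-t}$. Following [4, 5], the conditional score is
$$S(t,x,y)=-\tau^{-1}\big(x-e^{-t/2}\,\mathbb E[X_0\mid X_t=x,Y=y]\big).$$
The unconditional score $S(t,x)$ is the same expression without $Y$.

The letter $c$ denotes universal constants that may change from line to line. Norms of matrices and tensors are Hilbert–Schmidt norms. Appendix A states the classical results that we use.

## 3 The energy of the conditional score in infinite dimensions

A map $G:H\to\mathbb R^n$ is *polynomial of degree at most $k$* if each component is a sum of bounded multilinear forms of order at most $k$, evaluated at $(x,\dots,x)$.

**Definition 1.** Let $n,k\ge1$. An observation has *type $(n,k)$* if
$$Y=\Psi(G(X_0),B),$$
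where $G$ is such a map, $\Psi$ is a Borel map into a Polish space, and the noise $B$ is independent of $(X_0,W)$. It is *exact* if $Y=G(X_0)$.

This covers additive noise of any law, Poisson counts, quantization and ratios of polynomials.

**Definition 2.** The *energy* of the conditional score is
$$\mathcal E(t)=\mathbb E\,\|S(t,X_t,Y)-S(t,X_t)\|_C^2 .$$

We use the Cameron–Martin norm because it controls relative entropy between diffusions. In this norm, the general estimate $\operatorname{Tr}(C)/\tau$ of [5] becomes $\dim(H)/\tau$. Even the finiteness of $\mathcal E(t)$ is therefore in question.

**Lemma 1.** *For fixed $G$, the energy is largest when the observation is exact.*

*Proof.* The variable $\mathbb E[X_0\mid X_t,Y]$ is the conditional expectation of $\mathbb E[X_0\mid X_t,G(X_0)]$ given $(X_t,Y)$. Apply Jensen's inequality. ∎

## 4 The small-time singularity for a Gaussian prior measure

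Under a Gaussian prior, $X_0$ is still Gaussian given $X_t$. The energy measures how far the data move its mean. The following inequality is the core of the paper.

**Theorem 1.** *Let $\xi\sim\mathcal N(0,I_d)$ and let $P:\mathbb R^d\to\mathbb R^n$ be polynomial of degree at most $k$. For every Borel map $\theta:\mathbb R^n\to\mathbb R^d$ with $|\theta|\le1$,*
$$\mathbb E\exp\Big(\frac{\langle\theta(P(\xi)),\xi\rangle^2}{84\,nk}\Big)\le c\,(nk)^6. \tag{1}$$
*In particular, $\mathbb E\,\big|\mathbb E[\xi\mid P(\xi)]\big|^2\le c\,nk\log(2nk)$.*

The proof uses two lemmas on the closed unit ball $\mathbb B\subset\mathbb R^m$. In both, $P:\mathbb R^m\to\mathbb R^n$ is polynomial of degree at most $k$.

**Lemma 2.** *Let $m>nk$, and let $\Omega$ be the largest absolute value on $\mathbb B$ of an $n\times n$ minor of $DP$. Then*
$$\operatorname{vol}P(\mathbb B)\le(9m)^{3nk}\,\Omega .$$

**Lemma 3.** *Let $a$ be uniform on $\mathbb B$. For every Borel map $\phi:\mathbb R^n\to\mathbb R^m$,*
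$$\mathbb P\big(|a-\phi(P(a))|<3/4\big)\le(9m)^5\,(3/4)^{m/(nk)} .$$

The three proofs are in Appendix B, and they fit together as follows. A real level set can be tiny, but its complexification is a minimal submanifold and meets many $n$-dimensional planes. This gives Lemma 2, with a constant polynomial in $m$. On a set where $P$ can be approximately inverted, the Jacobian must then be exponentially smaller than $\Omega$. Remez's inequality shows that such a set is small, and $\Omega$ cancels, which is why no nondegeneracy is needed. Finally, a value $\langle\theta,\xi\rangle\ge\sqrt{2m}$ in dimension $d$ produces an approximate inverse in dimension $m$.

We can now describe the singularity.

**Theorem 2.** *Let $\mu_0=\mathcal N(0,C)$, let $Y$ have type $(n,k)$, and let $r=\max_x\operatorname{rank}DG(x)$. For all $t>0$,*
$$(e^t-1)\,\mathcal E(t)\le\min\big\{c\,nk\log(2nk),\ \ r+c\,(nk)^3t^{1/4}\big\}. \tag{2}$$
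*If the observation is exact, then $t\,\mathcal E(t)\to r$ as $t\to0$.*

*Proof.* We integrate by parts along the level sets and control the remainder by Theorem 1. See Appendix B. ∎

Three consequences follow.

- For $n$ independent exact linear measurements, $(e^t-1)\mathcal E(t)=n$. So the dependence on $n$ in the first bound is optimal up to the logarithm.
- The mutual information satisfies $I(Y;X_t)\le\frac12\int_t^\infty\mathcal E$ (Appendix C.2). Integrating (2) gives
$$I(Y;X_t)\le\frac r2\log\frac1{1-e^{-t}}+c\,nk\log^2(2nk).$$
In particular, the noised posterior has a density with respect to $\mathcal N(0,C)$ for almost every datum.
- The posterior variance cannot collapse. The numbers $e_j=\operatorname{Var}\mathbb E[X_0^{(j)}\mid Y]$ lie in $[0,1]$. Conditioning on $B$ and on all but finitely many coordinates, Theorem 1 gives $\sum_je_j\le J:=\lceil c\,nk\log(2nk)\rceil$. With the $\lambda_j$ in decreasing order,
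$$\mathbb E\|X_0-\mathbb E[X_0\mid Y]\|_H^2=\sum_j\lambda_j(1-e_j)\ge\sum_{j>J}\lambda_j .$$
Thus the data resolve $X_0$ no better than $J$ optimal linear measurements.

## 5 Uniform guarantees for a general class of prior measures

We now allow priors that may be multimodal and nonsmooth.

**Assumption 1.** There is a Gaussian measure $\mu=\mathcal N(0,C_\mu)$ on $H$ with $K:=\mathrm{KL}(\mu_0\|\mu)<\infty$.

This includes the priors $d\mu_0\propto e^{-\Phi}d\mu$ with bounded $\Phi$ considered in [5], for which $K\le\sup\Phi-\inf\Phi$. No derivative of $\Phi$ and no product structure are required. For a sufficiently large universal constant $c_0$, put
$$\Gamma=c_0\,nk\big(\log(2nk)+K\big).$$

**Theorem 3.** *Under Assumption 1, for every covariance $C$, every observation of type $(n,k)$ and every $t>0$,*
$$\mathcal E(t)\le\frac{\Gamma}{1-e^{-t}} .$$
*If $C=C_\mu$, then $u(t,x,y):=S(t,x,y)+x$ satisfies*
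$$\mathbb E\|u(t,X_t,Y)\|_C^2\le\frac{\Gamma}{e^t-1}. \tag{3}$$

*Proof.* The exponential moment (1) allows a change of measure. See Appendix C. ∎

For sampling, take $C=C_\mu$. Fix $0<\delta<T$ and set
$$\ell=\log\frac{1-e^{-T}}{1-e^{-\delta}} .$$
Choose times $T=t_0>\dots>t_L=\delta$ so that $1-e^{-t_j}$ is a geometric sequence, and put $\alpha_j=e^{t_{j+1}-t_j}$.

Write the learned score as $\widehat S_j(x,y)=-x+\widehat u_j(x,y)$, where $\widehat u_j$ is any Borel map into the Cameron–Martin space. The sampler is the DDPM scheme [3]:
$$Z_{j+1}=\frac{Z_j+(1-\alpha_j)\widehat S_j(Z_j,Y)}{\sqrt{\alpha_j}}+\sqrt{1-\alpha_j}\;\xi_j . \tag{4}$$
Here $Z_0,\xi_0,\xi_1,\dots$ are independent $\mathcal N(0,C)$ variables, independent of $Y$. The score error is
$$\varepsilon_{\rm score}^2=\sum_{j<L}\frac{1-\alpha_j}{\alpha_j}\,\mathbb E\|\widehat S_j(X_{t_j},Y)-S(t_j,X_{t_j},Y)\|_C^2 .$$

**Theorem 4.** *Let Assumption 1 hold with $C=C_\mu$, let $Y$ have type $(n,k)$, and let $L\ge\ell$. Then*
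$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X_\delta\mid Y)\,\big\|\,\mathcal L(Z_L\mid Y)\big)\le\frac{\Gamma}{2(e^T-1)}+\frac{\Gamma\,\ell(1+\ell)}{L}+\frac{\varepsilon_{\rm score}^2}{2}.$$
*Moreover,*
$$\mathbb E\,W_2^2\big(\mathcal L(X_\delta\mid Y),\mathcal L(X_0\mid Y)\big)\le\delta\operatorname{Tr}C+\frac{\delta^2}4\,\mathbb E\|X_0\|_H^2 .$$

*Proof.* See Appendix C. ∎

For $\delta\le1/2$ and $\varepsilon\le1$, the first two error terms are at most $\varepsilon$ with $T=O(\log(\Gamma/\varepsilon))$ and
$$L=O\big(\Gamma\,\varepsilon^{-1}\log^2(1/\delta)\big).$$
The same schedule serves every mesh, every observation of type $(n,k)$ and every noise level, including zero.

Theorem 4 measures the score error in the Cameron–Martin norm, where the usual denoising loss can be infinite [4]. It suffices to drop the term of that loss which does not depend on the network.

**Proposition 1.** *In the setting of Theorem 4, let $\zeta_t=e^{-t/2}\tau^{-1}(X_0-e^{-t/2}X_t)$. Let $\widehat u=\widehat u(X_t,Y)$ take values in the span of finitely many $v_j$, with $\|\widehat u\|_C\le R$. The loss $\mathcal J=\|\widehat u\|_C^2-2\langle\widehat u,\zeta_t\rangle_C$ satisfies*
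$$\mathbb E\mathcal J=\mathbb E\|\widehat u-u\|_C^2-\mathbb E\|u\|_C^2,\qquad \mathbb E\mathcal J^2\le2R^4+\frac{8R^2\Gamma}{e^t-1}.$$

*Proof.* See Appendix C. ∎

The objective therefore has the correct minimizers, and its variance does not grow with the number of modes.

Many Besov and uniform series priors are singular with respect to Gaussian measures. For linear measurements, convexity can replace Assumption 1.

**Proposition 2.** *Let $\mu_0$ be log-concave and let $Y$ have type $(n,1)$. For every covariance $C$ and every $t>0$,*
$$\mathcal E(t)\le\frac n{1-e^{-t}} .$$
*If $n\le\dim H$, the constant is optimal for each $t$.*

*Proof.* The proof combines the Brascamp–Lieb inequality with a rank bound. See Appendix C. ∎

## 6 Examples

**Stylized example.** Let $\mu_0=\mathcal N(0,C)$ and
$$G_\epsilon(x)=\big(x^{(1)},\,(x^{(1)})^2+\epsilon x^{(2)}\big).$$
As $\epsilon\to0$, the covariance of the data stays well conditioned, while the Malliavin determinant $\epsilon^2$ tends to zero. Estimates that divide by this determinant degenerate, and whitening the data does not help. For exact data, $(e^t-1)\mathcal E(t)$ equals $2$ when $\epsilon\ne0$ and $1$ when $\epsilon=0$. The energy is thus discontinuous in the sensors, although Theorem 2 bounds it uniformly.

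**Wave imaging example.** Suppose that the fields $p_a(x)$ at the receivers are modelled by a Born series of order $q$ whose terms are bounded on $H$. Any $n$ intensities $|p_a|^2$ or cross-correlations $p_a\overline{p_b}$ form an observation of type $(2n,2q)$. Such data obey algebraic relations, for instance $|p_a\overline{p_b}|^2=|p_a|^2|p_b|^2$. Averaging over a narrow frequency band makes these relations approximate, as in the stylized example. Theorems 3 and 4 hold uniformly in the bandwidth and in the positions of the receivers.

**A smooth counterexample.** Bounds on derivatives cannot replace the bound on the degree.

**Proposition 3.** *Let $\dim H=\infty$, $\mu_0=\mathcal N(0,C)$ and $0<\epsilon<1$. There is a bounded $G:H\to\mathbb R$, with bounded Fréchet derivatives of all orders, such that $Y=G(X_0)$ has the following properties.*

1. *$\mathcal E(t)=\infty$ for every $t>0$.*
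2. *For every time grid and all maps $\widehat u_j$ into the Cameron–Martin space, the scheme (4) satisfies*
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(X_\delta\mid Y),\mathcal L(Z_L\mid Y)\big)\ge1-\epsilon .$$

*Proof.* See Appendix D. ∎

## 7 Conclusions

For polynomial measurements, the singularity of the conditional score is controlled by their number and degree. It does not obstruct discretization-invariant inference, since the score, the training loss and the sampler all obey bounds that persist for exact data.

The guarantees are averages over the data, and Theorem 4 assumes that the score has been learned accurately. We do not know whether the logarithm in $\Gamma$ is needed, or whether the dependence on $k$ is optimal. Two extensions remain open: nonlinear measurements under general log-concave priors, and solution maps of PDEs without truncation. By Proposition 3, the second must use more than smoothness.

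## A Polynomials and Gaussian measures

Let $\kappa_m$ be the volume of the unit ball in $\mathbb R^m$. We use the following classical facts.

**(A1) Bézout and Sard.** A system of $n$ equations of degree at most $k$ in $n$ unknowns has at most $k^n$ solutions with invertible Jacobian. The critical values of a polynomial map $\mathbb C^m\to\mathbb C^n$ lie in an algebraic hypersurface, so the real ones form a null set in $\mathbb R^n$.

**(A2) Lelong and Wirtinger [23].** Let $Z\subset\mathbb C^m$ be a closed complex submanifold of dimension $p$. Its volume in a ball of radius $R$ centered on $Z$ is at least $\kappa_{2p}R^{2p}$. Its volume form is the sum of the pullbacks of the Lebesgue form under the $\binom mp$ coordinate projections onto $\mathbb C^p$.

**(A3) Remez and Bernstein.** Let $f$ be a polynomial of degree at most $D$ on $\mathbb R^m$, and let $E\subset\mathbb B$ have positive measure. Then [24]
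$$\sup_{\mathbb B}|f|\le\Big(\frac{4m\,\kappa_m}{\operatorname{vol}E}\Big)^D\sup_E|f| .$$
In one complex variable, $|f(z)|\le(2|z|+1)^D\sup_{[-1,1]}|f|$.

**(A4) Hermite expansions.** For a vector-valued polynomial $f$ of degree at most $q$ in a standard Gaussian $\xi$,
$$\operatorname{Var}f:=\mathbb E|f-\mathbb Ef|^2=\sum_{j\ge1}\frac{|\mathbb E\nabla^jf|^2}{j!},\qquad\mathbb E|\nabla f|^2\le q\operatorname{Var}f .$$
For a vector field $F$ of degree at most $q$, put $\nabla^*F=\langle\xi,F\rangle-\operatorname{div}F$. This is the Gaussian adjoint of the gradient, and $\mathbb E(\nabla^*F)^2\le(q+1)\mathbb E|F|^2$. On matrices, $\nabla^*$ acts column by column.

**(A5) Entropy inequalities.** For $f\ge0$,
$$\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f .$$
If $W$ is a sequence of independent $(\mathcal F_s)$-Brownian motions and $h$ is progressively measurable, then
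$$\mathbb E\,\mathrm{KL}\Big(\mathcal L\big(W+\textstyle\int_0^\cdot h\,\big|\,\mathcal F_0\big)\,\Big\|\,\mathcal L(W)\Big)\le\frac12\,\mathbb E\int|h_s|_{\ell^2}^2\,ds .$$
See [13] for finitely many coordinates. The countable case follows by taking the supremum over finite marginals.

**(A6) Log-concavity [25].** Affine images and convolutions preserve log-concavity. Under a probability density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$, every $f\in C^1\cap L^2$ satisfies
$$\operatorname{Var}f\le\mathbb E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle .$$

## B Proofs of Section 4

For a set $I\subset\{1,\dots,m\}$ of size $n$, let $\omega_I$ be the corresponding minor of $DP$. Its degree is at most $D=n(k-1)$. We write points as $(z,w)$, where $z$ consists of the coordinates in $I$.

### B.1 Proof of Lemma 2

Extend $P$ to $\mathbb C^m$. Put $p=m-n$ and $R=m+1$, and let $U$ be the closed complex ball of radius $R$ centered at $0$.

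*Complex level sets are large.* By (A1), almost every $y\in P(\mathbb B)$ is a regular value of the complex map. For such $y$, the set $Z_y=P^{-1}(y)\subset\mathbb C^m$ is a closed complex submanifold of dimension $p$ through a point of $\mathbb B$. By (A2),
$$\operatorname{vol}(Z_y\cap U)\ge\kappa_{2p}m^{2p}\ge e^{-2}\kappa_{2p}R^{2p}.$$

The projection $(z,w)\mapsto w$ has invertible differential on $Z_y$ exactly where $\omega_I\ne0$. Let $\nu_I(w,y)$ count the $z$ such that $(z,w)\in Z_y\cap U$ and $\omega_I(z,w)\ne0$. By (A2) and the area formula,
$$\operatorname{vol}(Z_y\cap U)=\sum_I\int_{|w|\le R}\nu_I(w,y)\,dw .$$
Integrating over real $y$ gives
$$\operatorname{vol}P(\mathbb B)\le e^2\sum_I\sup_w\int_{\mathbb R^n}\nu_I(w,y)\,dy. \tag{5}$$

*Real values on a complex plane.* Fix $I$ and $w$. The set
$$\mathcal M=\{z\in\mathbb C^n:\operatorname{Im}P(z,w)=0,\ \omega_I(z,w)\ne0\}$$
is a real submanifold of dimension $n$, because $P(\cdot,w)$ is locally biholomorphic on it. Let $\mathcal M_U$ be the part where $(z,w)\in U$. The area formula gives
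$$\int_{\mathbb R^n}\nu_I(w,y)\,dy=\int_{\mathcal M_U}|dP_1\wedge\dots\wedge dP_n|=\int_{\mathcal M_U}|\omega_I|\,|dz_1\wedge\dots\wedge dz_n| .$$

Expand each $dz_j$ into real and imaginary parts. This gives $2^n$ terms. Up to a power of $i$, each is the pullback of the Lebesgue form under a projection onto $n$ real coordinates, which maps $\mathcal M_U$ into $[-R,R]^n$.

Consider a point where this projection has invertible differential on $\mathcal M$. It is a nondegenerate solution of the $n$ equations $\operatorname{Im}P=0$ in the other $n$ real coordinates. By (A1), each value of the projection has at most $k^n$ such preimages. Hence
$$\int_{\mathbb R^n}\nu_I(w,y)\,dy\le(4kR)^n\sup_U|\omega_I|. \tag{6}$$

*Growth of the minors.* Let $x+ix'\in U$ with $x,x'$ real. The polynomial
$$(\alpha,\beta)\mapsto\omega_I\Big(\frac{\alpha x+\beta x'}{2R}\Big)$$
is bounded by $\Omega$ on $[-1,1]^2$. Apply Bernstein's inequality (A3) in each variable and evaluate at $(2R,2iR)$. This gives $\sup_U|\omega_I|\le(4R+1)^{2D}\Omega\le(9m)^{2D}\Omega$.

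Since $k\le m$, we have $e^2\binom mn(4kR)^n\le(9m)^{3n}$. The lemma follows from (5), (6) and $3n+2D\le3nk$. ∎

### B.2 Proof of Lemma 3

The bound is trivial if $m\le nk$, so let $m>nk$.

The event is defined by a strict inequality. By Fatou's lemma, we may replace $\phi$ by continuous maps converging to it almost everywhere for the law of $P(a)$. Once $\phi$ is continuous, we may likewise replace $P$ by $P+s(a_1,\dots,a_n)$ with $s\to0$. The first minor of this map at $0$ is a monic polynomial in $s$. We may therefore assume $\Omega>0$.

Let $I$ attain $\Omega$. Let $E\subset\mathbb B$ be the event in question, and suppose $\epsilon:=\operatorname{vol}(E)/\kappa_m>0$. The area formula in $z$ gives
$$\int_E|\omega_I|=\iint\#\{z:(z,w)\in E,\ P(z,w)=y,\ \omega_I(z,w)\ne0\}\,dw\,dy .$$
The count is at most $k^n$. It vanishes unless $y\in P(\mathbb B)$ and $w$ is within $3/4$ of the projection of $\phi(y)$.

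Since $\kappa_j\ge2\kappa_{j-1}/j$, we have $\kappa_{m-n}\le(m/2)^n\kappa_m$. Lemma 2 now yields
$$\int_E|\omega_I|\le k^n\kappa_{m-n}(3/4)^{m-n}\operatorname{vol}P(\mathbb B)\le m^{2n}(9m)^{3nk}(3/4)^m\kappa_m\Omega .$$

On at least half of $E$, the function $|\omega_I|$ is at most twice its average over $E$. By (A3),
$$\Omega\le\Big(\frac{8m}\epsilon\Big)^D\frac2{\epsilon\kappa_m}\int_E|\omega_I| .$$
Combining the two inequalities and cancelling $\Omega$ gives $\epsilon^{D+1}\le(9m)^{5nk}(3/4)^m$. As $D+1\le nk$ and $\epsilon\le1$, the claim follows. ∎

### B.3 Proof of Theorem 1

Fix an integer $m\ge1$. Let $a$ be uniform on $\mathbb B\subset\mathbb R^m$, and put $\hat a=a/|a|$. Let $M$ be an independent $d\times m$ matrix of standard Gaussians. We realize $\xi$ as $M\hat a$.

With $\theta=\theta(P(\xi))$, write
$$M^\top\theta=\langle\theta,\xi\rangle\hat a+g,\qquad g=(I_m-\hat a\hat a^\top)M^\top\theta .$$
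Given $a$, the matrix $M(I_m-\hat a\hat a^\top)$ is independent of $\xi$. Therefore $\mathbb E[|g|^2\mid a,\xi]\le m$, and $|g|^2\le2m$ with conditional probability at least $1/2$.

Suppose that $\langle\theta,\xi\rangle\ge\sqrt{2m}$ and $|g|^2\le2m$. Then the unit vector $v=M^\top\theta/|M^\top\theta|$ satisfies $\langle v,\hat a\rangle\ge2^{-1/2}$. Consequently
$$|a-2^{-1/2}v|^2\le|a|^2-|a|+\tfrac12\le\tfrac12<(3/4)^2. \tag{7}$$

Now fix $M$, and decompose $P(Ma)=\sum_{j\le k}P_j(a)$ into homogeneous parts. Then
$$P(M\hat a)=|a|^{-k}\sum_{k-j\text{ even}}|a|^{k-j}P_j(a)+|a|^{1-k}\sum_{k-j\text{ odd}}|a|^{k-1-j}P_j(a).$$
Both sums are polynomials in $a$. Together with $|a|^2$, they form a map into $\mathbb R^{2n+1}$ of degree at most $2k$. The vector $v$, set to $0$ where undefined, is a Borel function of the value of this map.

Since $(2n+1)2k\le6nk$, Lemma 3 bounds the probability of (7) by $(9m)^5(3/4)^{m/(6nk)}$. Average over $M$, and apply the same argument to $-\theta$. We obtain
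$$\mathbb P\big(\langle\theta,\xi\rangle^2\ge2m\big)\le4(9m)^5e^{-m/(21nk)} .$$
The left side of (1) is therefore at most
$$e^{1/42}\Big(1+4\sum_{m\ge1}(9m)^5e^{-m/(42nk)}\Big)\le c\,(nk)^6 .$$

Finally, a variable $Z\ge0$ with $\mathbb Ee^Z\le A$ satisfies $\|Z\|_2\le\log A+\sqrt2$. Put $\Lambda=nk\log(2nk)$ and $b=\mathbb E[\xi\mid P(\xi)]$. Take $\theta=b/|b|$, with $\theta=0$ where $b=0$. Then $|b|=\mathbb E[\langle\theta,\xi\rangle\mid P(\xi)]$, so (1) with the inequalities of Jensen and Hölder gives
$$\|b\|_4^2\le c\Lambda,\qquad\|\langle b,\xi\rangle\|_2\le c\Lambda. \tag{8}$$
This includes the last assertion of the theorem. ∎

### B.4 A preliminary lemma

The following is a vector-valued form of an estimate in [21].

**Lemma 4.** *Let $f$ be a vector-valued polynomial of degree at most $q\ge1$, and let $x$ be standard Gaussian. For every $\lambda>0$,*
$$\mathbb P\big(|\nabla f(x)|>\lambda|f(x)|\big)\le cq^2/\lambda .$$

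*Proof.* Let $x'$ and $g$ be independent standard Gaussians, and put
$$p(\alpha)=\langle g,f(x\cos\alpha+x'\sin\alpha)\rangle .$$
If $p\not\equiv0$, then $e^{iq\alpha}p(\alpha)$ is a polynomial in $e^{i\alpha}$ with at most $2q$ roots $z_l$. Hence
$$|p'/p|\le q+\sum_l|e^{i\alpha}-z_l|^{-1}.$$
For $\lambda\ge2q$, the inequality $|p'|>\lambda|p|$ forces $e^{i\alpha}$ to lie within $4q/\lambda$ of a root. These angles have measure at most $cq^2/\lambda$. By rotation invariance,
$$\mathbb P\big(|p'(0)|>\lambda|p(0)|\big)\le cq^2/\lambda .$$
This bound is trivial for $\lambda<2q$.

Given $x$, we have $\mathbb Ep(0)^2=|f|^2$, $\mathbb Ep'(0)^2=|\nabla f|^2$ and $\mathbb Ep'(0)^4\le9|\nabla f|^4$. By the Paley–Zygmund and Chebyshev inequalities, the events $|p'(0)|\ge|\nabla f|/\sqrt2$ and $|p(0)|\le9|f|$ hold together with conditional probability at least $1/36-1/81$. The claim follows. ∎

### B.5 Proof of Theorem 2

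In coordinates, $X_0=e^{-t/2}X_t+\sqrt\tau\,\xi$, where $X_t$ and $\xi$ are independent standard Gaussian sequences. Thus
$$(e^t-1)\mathcal E(t)=\sum_j\mathbb E\big|\mathbb E[\xi^{(j)}\mid X_t,Y]\big|^2. \tag{9}$$

By Lemma 1 we may take $Y$ exact. The sum over $j\le d$ can only increase if we also condition on the coordinates of $X_0$ beyond $d$. It therefore suffices to prove (2) for a polynomial map $P:\mathbb R^d\to\mathbb R^n$ of maximal rank $\rho\le r$.

Given $X_t=x$, put $b=\mathbb E[\xi\mid P]$ and $\mathsf e(x)=\mathbb E|b|^2$. By (8), $\mathsf e(x)\le c\Lambda$. This proves the first bound in (2). For the second, we may assume $\rho\ge1$ and $t\le1$.

*Polynomial tangent fields.* Choose $\rho$ components of $P$ whose Jacobian $J$ has rank $\rho$ somewhere. Put
$$w=\det(JJ^\top),\qquad N=J^\top\operatorname{adj}(JJ^\top)J .$$
These are polynomials of degree at most $q=2nk$. Where $w\ne0$, the matrix $N/w$ is the orthogonal projection onto the row space of $DP$. By continuity, everywhere,
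$$DP\,(wI_d-N)=0,\qquad|N|=\sqrt\rho\,w .$$

Fix $x$ and evaluate all functions at $e^{-t/2}x+\sqrt\tau\xi$. Expectations and derivatives now refer to $\xi$. Put
$$\tilde w=w/\mathbb Ew,\qquad \tilde N=N/\mathbb Ew,\qquad \eta(x)^2=\operatorname{Var}\tilde N .$$
Since $|\tilde N|=\sqrt\rho\,\tilde w$, we have $|\mathbb E\tilde N|\le\sqrt\rho$ and $\|\tilde w-1\|_2\le\eta$.

For every $\psi\in C_c^\infty(\mathbb R^n)$, each column of $\tilde wI_d-\tilde N$ is orthogonal to $\nabla(\psi\circ P)$. Gaussian integration by parts gives
$$\mathbb E[\tilde w\,\xi\mid P]=\mathbb E[\nabla\tilde w+\nabla^*\tilde N\mid P] .$$
Pairing with $b$, we get
$$\mathsf e=\mathbb E[(1-\tilde w)\langle b,\xi\rangle]+\mathbb E\langle b,\nabla\tilde w+\nabla^*\tilde N\rangle .$$

By (A4), $\|\nabla\tilde w\|_2\le\sqrt q\,\eta$ and $\|\nabla^*\tilde N\|_2\le\sqrt\rho+\sqrt{q+1}\,\eta$. With (8), this gives $\mathsf e\le\sqrt{\rho\,\mathsf e}+c\Lambda\eta$. Using $\sqrt{\rho\,\mathsf e}\le(\rho+\mathsf e)/2$ and $\mathsf e\le c\Lambda$, we conclude that
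$$\mathsf e(x)\le\rho+c\Lambda\min\{1,\eta(x)\}. \tag{10}$$

*The fields are nearly constant.* Let $f(x)=\mathbb E_\xi N(e^{-t/2}x+\sqrt\tau\xi)$. This is a polynomial of degree at most $q$, and $|f(x)|\le\sqrt\rho\,\mathbb E_\xi w$. By (A4),
$$\operatorname{Var}_\xi N=\sum_{j\ge1}\frac{(e^t-1)^j}{j!}|\nabla^jf(x)|^2 .$$

Apply Lemma 4 to $f,\nabla f,\dots,\nabla^{q-1}f$. Outside a set of $x$ of probability at most $cq^3/\lambda$, we have $|\nabla^jf|\le\lambda^j|f|$ for all $j$. For such $x$, $\eta^2\le n(e^{2\lambda^2t}-1)$, and so $\min\{1,\eta\}\le c\lambda\sqrt{nt}$.

The choice $\lambda=q^{3/2}(nt)^{-1/4}$ gives
$$\mathbb E\min\{1,\eta\}\le c(nk)^{7/4}t^{1/4}.$$
Inserting this into (10) proves (2).

*The limit.* We return to $H$ and prove the matching lower bound. Let $A(x)=DG(x)C^{1/2}$. A nonzero continuous polynomial vanishes only on a Gaussian null set, so $A(x)$ has rank $r$ almost surely. Let $A^+$ be its pseudoinverse and put $\Pi=A^+A$.

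The law of $(x,\xi)=(X_t,\xi)$ does not depend on $t$, so we hold this pair fixed. The variable
$$\theta_t=A(x)^+\,\tau^{-1/2}\big(Y-G(e^{-t/2}x)\big)$$
is a function of $(X_t,Y)$. It converges almost surely to $\Pi(x)\xi$ as $t\to0$.

Let $\theta_t^R$ be its projection onto the ball of radius $R$. The right side of (9) is at least
$$\mathbb E\big|\mathbb E[\Pi\xi\mid X_t,Y]\big|^2\ge r-\mathbb E|\Pi\xi-\theta_t^R|^2 .$$
Let $t\to0$ by dominated convergence, and then let $R\to\infty$. Together with (2), this gives $t\,\mathcal E(t)\to r$. ∎

## C Proofs of Section 5

### C.1 Proofs of Theorem 3 and Proposition 1

Let $\mathbb P$ and $\mathbb Q$ be the laws of $(X_0,X_t,B)$ under the priors $\mu_0$ and $\mu$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=K$. By Fernique's theorem and (A5), $\mu_0$ has a finite second moment.

Let $\bar X=\mathbb E_{\mathbb Q}[X_0\mid X_t]$. Under $\mathbb Q$, the residual $X_0-\bar X$ is Gaussian and independent of $X_t$. Its covariance is at most $\gamma C$ with $\gamma=e^t-1$, because the estimator $e^{t/2}X_t$ has error covariance $(e^t-1)C$. When $C=C_\mu$, we have $\bar X=e^{-t/2}X_t$ and can take $\gamma=\tau$.

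Let $\varrho\in\mathbb R^d$ consist of the first $d$ coordinates of the residual. By Gaussian regression, under $\mathbb Q$,
$$\varrho=\sqrt\gamma\,A_1\xi,\qquad X_0=X'+A_2\xi .$$
Here $\xi$ is a finite standard Gaussian vector independent of $(X',X_t,B)$, the maps $A_1,A_2$ are linear, and $A_1$ is a contraction.

Given $(X',X_t,B)$, the vector $G(X_0)$ is a polynomial of degree at most $k$ in $\xi$. Let $\theta=\theta(X_t,Y)\in\mathbb R^d$ be Borel with $|\theta|\le1$. Theorem 1, applied conditionally to $A_1^\top\theta$, gives
$$\mathbb E_{\mathbb Q}\exp\Big(\frac{\langle\theta,\varrho\rangle^2}{84\,nk\gamma}\Big)\le c(nk)^6 .$$
By (A5),
$$\mathbb E_{\mathbb P}\langle\theta,\varrho\rangle^2\le\gamma\Gamma. \tag{11}$$

Take for $\theta$ the direction of $\mathbb E_{\mathbb P}[\varrho\mid X_t,Y]$. Apply Jensen's inequality and let $d\to\infty$. We obtain
$$\mathbb E_{\mathbb P}\big\|\mathbb E_{\mathbb P}[X_0\mid X_t,Y]-\bar X\big\|_C^2\le\gamma\Gamma .$$
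In each coordinate, $\mathbb E_{\mathbb P}[X_0\mid X_t]$ is the best approximation of $\mathbb E_{\mathbb P}[X_0\mid X_t,Y]$ by a function of $X_t$. So the bound also holds with it in place of $\bar X$. Multiplying by $e^{-t}/\tau^2$ proves both assertions of Theorem 3.

For Proposition 1, note that $u=\mathbb E[\zeta_t\mid X_t,Y]$, which gives the formula for $\mathbb E\mathcal J$. Applying (11) with $\theta=\widehat u/R$ gives
$$\mathbb E\langle\widehat u,\zeta_t\rangle_C^2\le\frac{R^2\Gamma}{e^t-1}.$$
The bound on $\mathbb E\mathcal J^2$ follows. ∎

### C.2 Proof of Theorem 4

*A change of time.* Put $s=e^{-t}$ and $F_s=\sqrt s\,X_t$, with $F_0=0$. In coordinates, $F_s-sX_0$ is a sequence of independent Brownian bridges, independent of $(X_0,Y)$.

In the filtration generated by $X_0$, $Y$ and $F$, the process $F$ has drift $(X_0-F_s)/(1-s)$. Each coordinate of this drift is a martingale.

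Now project onto $\mathcal F_s=\sigma(Y,F_{s'}:s'\le s)$. Given $F_s$, the earlier path is independent of $(X_0,Y)$. Lévy's characterization gives
$$F_s=\int_0^sh_{s'}\,ds'+\overline W_s,\qquad h_s=\frac{\mathbb E[X_0\mid F_s,Y]-F_s}{1-s}=\frac{u(t,X_t,Y)}{\sqrt s},$$
where the coordinates of $\overline W$ are independent $(\mathcal F_s)$-Brownian motions. The process $h$ is a martingale. So $g(s)=\mathbb E\|h_s\|_C^2$ is nondecreasing, and (3) gives
$$g(s)\le\frac\Gamma{1-s}. \tag{12}$$

When $\mu_0=\mathcal N(0,C)$, applying (A5) to this decomposition gives $I(Y;X_t)\le\frac12\int_0^sg=\frac12\int_t^\infty\mathcal E$, as used in Section 4.

*Comparison with the scheme.* Put $s_j=e^{-t_j}$. Define $\widehat h=0$ on $[0,s_0)$, and $\widehat h=s_j^{-1/2}\widehat u_j(X_{t_j},Y)$ on $[s_j,s_{j+1})$.

For a path $w$, consider the recursion $f_0=w(s_0)$ and
$$f_{j+1}=f_j+\frac{s_{j+1}-s_j}{\sqrt{s_j}}\,\widehat u_j\big(f_j/\sqrt{s_j},Y\big)+w(s_{j+1})-w(s_j).$$
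If $w$ is a $C$-Wiener process independent of $Y$, then $f_j/\sqrt{s_j}$ is the scheme (4). If $w=\overline W+\int_0^\cdot(h-\widehat h)$, then $f_j=F_{s_j}$.

By data processing and (A5), the expected relative entropy in the theorem is at most
$$\frac12\int_0^{s_L}\mathbb E\|h_s-\widehat h_s\|_C^2\,ds .$$
Martingale increments are orthogonal, so this is at most
$$\frac12\int_0^{s_0}g+\frac12\sum_{j<L}(s_{j+1}-s_j)\big(g(s_{j+1})-g(s_j)\big)+\frac{\varepsilon_{\rm score}^2}2 .$$

By (12), $\int_0^{s_0}g\le\Gamma s_0/(1-s_0)=\Gamma/(e^T-1)$.

For the sum, put $\Delta=\ell/L\le1$, so that $s_{j+1}-s_j=(1-e^{-\Delta})(1-s_j)$. Summation by parts and (12) bound it by
$$\Gamma(1-e^{-\Delta})\big(e^\Delta+(L-1)(e^\Delta-1)\big)\le2\Gamma\Delta(1+\ell).$$
This proves the entropy bound. The Wasserstein bound follows from the coupling $(X_\delta,X_0)$. ∎

### C.3 Proof of Proposition 2

By Lemma 1, take $Y=G(X_0)$. Let $\beta$ be an independent Brownian motion in $\mathbb R^n$. Let $U_d$ consist of the first $\min\{d,\dim H\}$ coordinates of $X_t$, and put $Y_d=Y+\beta_{1/d}$.

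The law of $(U_d,Y_d)$ is a log-concave measure convolved with a nondegenerate Gaussian. It has a smooth density $e^{-V(x,y)}$, where $V$ is convex with bounded Hessian and $V_{xx}\preceq\tau^{-1}I$. Given $U_d=x$, the conditional score is $-\nabla_xV(x,Y_d)$, and its mean is the unconditional score.

Fix $x$ and $\epsilon>0$. By the Schur complement inequality,
$$0\preceq V_{xy}(V_{yy}+\epsilon I)^{-1}V_{yx}\preceq V_{xx}\preceq\tau^{-1}I .$$
The matrix $V_{xy}(V_{yy}+\epsilon I)^{-1}V_{yx}$ has rank at most $n$, so its trace is at most $n/\tau$.

Apply (A6) in $y$ to each coordinate of $\nabla_xV$, under the density proportional to $e^{-V-\epsilon|y|^2/2}$. The sum of the variances is at most $n/\tau$. Letting $\epsilon\to0$ and averaging over $x$ gives
$$\frac{e^{-t}}{\tau^2}\sum_{j\le d}\mathbb E\Big|\mathbb E[X_0^{(j)}\mid U_d,Y_d]-\mathbb E[X_0^{(j)}\mid U_d]\Big|^2\le\frac n\tau .$$

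Conditioning also on $Y_1,\dots,Y_{d-1}$ does not change the first conditional expectation. Both conditional expectations are therefore martingales in $d$. They converge in $L^2$ to $\mathbb E[X_0^{(j)}\mid X_t,Y]$ and $\mathbb E[X_0^{(j)}\mid X_t]$. Fatou's lemma proves the bound.

For optimality, take $\mu_0=\mathcal N(0,aC)$ and observe $n$ coordinates exactly. Then
$$\mathcal E(t)=\frac{n\,e^{-t}}{\tau^2}\Big(\frac1a+\frac1{e^t-1}\Big)^{-1},$$
which tends to $n/\tau$ as $a\to\infty$. ∎

## D Examples: proof of Proposition 3

*Construction.* Let $\chi$ be smooth, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ in between. Put $\delta_j=\epsilon2^{-j}$ and
$$G(x)=\sum_{j\ge1}a_j\,\chi(x^{(j)}/\delta_j).$$
Choose $0<a_{j+1}\le a_j/3$ so small that the derivatives of order at most $j$ of the $j$th term are bounded by $2^{-j}$. Then $G$ and each of its derivatives are bounded.

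The Cantor set $\mathcal C=\{\sum_j\pm a_j\}$ is Lebesgue null, and each $y\in\mathcal C$ determines its signs $\sigma_j(y)$. Set $\sigma_j=0$ outside $\mathcal C$.

The event $E=\{|X_0^{(j)}|\ge\delta_j\text{ for all }j\}$ has probability at least $1-\epsilon$. On it, $\sigma_j(Y)=\operatorname{sign}X_0^{(j)}$ for all $j$.

On $\{|X_0^{(j)}|<\delta_j\}$, with the other coordinates fixed, $Y$ has a positive derivative in $X_0^{(j)}$. Hence $Y\notin\mathcal C$ almost surely outside $E$.

*Infinite energy.* With $\xi$ as in (9), the law of large numbers gives, almost surely and in $L^1$,
$$\frac1d\sum_{j\le d}\sigma_j(Y)\,\xi^{(j)}\to\mathbf 1_E\sqrt{2\tau/\pi},\qquad\frac1d\sum_{j\le d}\sigma_j(Y)\,X_t^{(j)}\to\mathbf 1_E\,e^{-t/2}\sqrt{2/\pi}. \tag{13}$$
By (9) and the Cauchy–Schwarz inequality,
$$\sqrt{(e^t-1)\mathcal E(t)}\ge d^{-1/2}\,\mathbb E\sum_{j\le d}\sigma_j(Y)\,\xi^{(j)} .$$
The right side tends to infinity, which proves the first assertion.

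*Failure of the sampler.* The output $Z_L$ of (4) is the sum of an $\mathcal N(0,C)$ variable independent of $Y$ and a random Cameron–Martin vector. Therefore
$$\frac1d\sum_{j\le d}\sigma_j(Y)Z_L^{(j)}\to0\quad\text{almost surely.}$$
By (13), the corresponding limit for $X_\delta$ is nonzero with probability at least $1-\epsilon$. This proves the second assertion. ∎
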